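# Reaching a preferred labelling by repeating arguments: a sharp threshold at one quarter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the "last enunciated last updated" model of Munro et al., repeating arguments can change the outcome of a dialogue. We ask how long it takes to reach a chosen outcome when a turn may contain at most $cn$ of the $n$ arguments. We use the four-phase form of the update, and first assume that all arguments have already been enunciated. In the worst case, a reachable preferred labelling needs $2^{\Theta(n)}$ turns if $c<1/4$, but only $\Theta(\delta^{-3/2})$ turns if $1/4<c=1/4+\delta<1/2$ and $n$ is large. If $c\ge 1/2$, one turn reaches any preferred labelling. Deciding whether a stable labelling is reachable is PSPACE-complete for $c<1/4$ and NP-complete for $1/4\le c<1/2$. For dialogues that start with no argument present, we obtain the same complexity classification except for $1/5\le c<1/4$, which we leave open.

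**Keywords:** Abstract Argumentation Framework · Order of Enunciation · Computational Complexity.

## 1 Introduction

An abstract argumentation framework (AAF) [6] usually admits several complete labellings, and the attack graph does not say which of them a dialogue will produce. Munro et al. [13] let the order of enunciation decide. Under their "last enunciated last updated" strategy, the arguments just enunciated are held acceptable while the others are updated, and are examined only afterwards. Arguments may be repeated. These authors prove that every complete labelling is the outcome of some dialogue, and propose to regard the search for such a dialogue as a debating strategy.

The dialogue built in their proof has only three turns, but one of them enunciates the whole desired extension at once. A speaker can only say so much in one turn. This raises the question studied here: *how large must the turns be for debating strategies to be short?*

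Suppose that all $n$ arguments are present, that a turn may repeat at most $cn$ of them, and that the labelling is updated in the four phases recalled in Section 3. Our first contribution is the following classification for fixed $c$.

| Fraction per turn | Worst-case number of turns to a reachable preferred labelling | Reachability of a stable labelling |
|---|---|---|
| $0<c<1/4$ | $2^{\Theta(n)}$ | PSPACE-complete |
| $c=1/4$ | $O(n^{3/2})$ | NP-complete |
| $1/4<c=1/4+\delta<1/2$ | $\Theta(\delta^{-3/2})$ for large $n$ | NP-complete |
| $c\ge 1/2$ | at most 1 | always holds |

Below one quarter, the exponential lower bound holds even for targets that can be reached one argument at a time. Above one quarter, any successful dialogue can be replaced by one whose length is bounded independently of the framework. The explanation is that every second extension along a shortest dialogue is a word of a code correcting asymmetric errors.

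Secondly, we consider dialogues that start with no argument present. We prove polynomial length bounds for $c\ge1/4$, and exponential lower bounds and PSPACE-completeness for $c<1/5$.

## 2 Related work

Our question concerns argumentation, while the tools come from reconfiguration and coding theory.

**Order of enunciation.** The model was introduced for acyclic graphs in [12] and extended to arbitrary graphs in [13]. The latter paper proves termination, correctness and completeness, with no bound on the size of a turn. Its update steps compute the down-admissible and up-complete labellings of Caminada and Pigozzi [4], and Lemma 1 is a variant of their characterisation of these labellings.

**Changing the outcome in argumentation.** Enforcement [3] modifies the graph to obtain a desired result. In strategic argumentation [8], players choose what to disclose. Kim et al. [11] look for an extension close to a given one, and Thimm [17] builds extensions by successive additions. In contrast, repetition leaves the graph unchanged, and an argument may have to be accepted and rejected many times.

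**Reconfiguration and control.** Connecting two models of a formula by single flips is PSPACE-complete [7]. Hirahara et al. [10] study independent set reconfiguration with many simultaneous moves. It is PSPACE-complete when a sufficiently small constant fraction of the tokens may move, and in NP when all but a constant number may move. Their results do not locate the transition. Boolean networks have also been steered by successive temporary perturbations [16], and a related control problem is PSPACE-complete [1].

From Guruswami et al. [9] we take the idea of storing a state in several encoded registers, one of which is exempt from verification. Representing literals and clauses by arguments goes back to Dimopoulos and Torres [5].

**Codes for asymmetric errors.** Polyanskii and Zhang [14] prove that the largest code correcting a fraction $1/4+\delta$ of asymmetric errors has size $\Theta(\delta^{-3/2})$. Up to the constant, Lemma 4 is their upper bound, and Lemma 2 adapts their layered construction. Our contribution is to show that this bound governs dialogues, and that argumentation frameworks attain both its threshold and its exponent. For that, the arguments that enforce a code must be few, and must withstand being enunciated themselves.

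To our knowledge, the trade-off between the size and the number of turns in this model has not been studied before.

## 3 Preliminaries

This section recalls labellings and the update of [13], and then defines the quantities we study.

### 3.1 Abstract Argumentation Framework (AAF)

An AAF is a pair $(A,\mathcal R)$, where $A$ is a set of $n$ arguments and $\mathcal R\subseteq A\times A$ is the attack relation. Self-attacks are allowed. A set $J$ is *admissible* if no member of $J$ attacks a member of $J$, and $J$ attacks every attacker of $J$.

A *labelling* $L$ gives each argument one of the labels IN, OUT and UNDEC. We write $L\sqsubseteq L'$ if $in(L)\subseteq in(L')$ and $out(L)\subseteq out(L')$. The events $\Delta^1,I^1,\Delta^2,I^2$ of [13] correspond to four rules:

- **D1.** An IN argument with an attacker that is not OUT becomes UNDEC.
- **D2.** An OUT argument with no IN attacker becomes UNDEC.
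- **U1.** An UNDEC argument with an IN attacker becomes OUT.
- **U2.** An UNDEC argument whose attackers are all OUT becomes IN.

A labelling is *admissible* if no D rule applies, and *complete* if no rule applies. On complete labellings, $\sqsubseteq$ coincides with inclusion of the IN sets, and these sets are admissible. The least complete labelling is the *grounded* one, and the maximal ones are *preferred*. A complete labelling with no UNDEC argument is *stable*. Every stable labelling is preferred.

*Example 1.* Take arguments $a_1,\dots,a_q,b_1,\dots,b_q$. Each $a_i$ attacks $b_i$, and each $b_i$ attacks every $a_j$. The grounded labelling leaves everything undecided. One stable labelling accepts all the $a_i$, and another accepts all the $b_i$.

### 3.2 Turns and Dialogues

A *position* is a complete labelling of the framework induced by the arguments that are *present*, that is, already enunciated. Absent arguments are ignored. The position with no argument present is called *silence*.

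A *turn* is a set $X\subseteq A$. When it is played in a position $L$, its members become present and IN. Four phases follow, each continuing until none of its rules applies:

1. the D rules are applied to the arguments outside $X$;
2. the U rules are applied to the arguments outside $X$;
3. the D rules are applied to all arguments;
4. the U rules are applied to all arguments.

We denote the result by $L*X$. The letter $M$ always denotes the labelling at the end of Phase 2.

This is the four-step update described in Section 5 of [13]. The effects printed there clear the marker $l_x$ of a just-enunciated argument only when its status changes, so a marker could outlive its turn. The dialogue in the completeness proof of [13] would then leave a two-cycle undecided. We follow the four-step description, which amounts to clearing all markers after Phase 2. All our results concern this form of the model.

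Call a labelling *$Z$-admissible* if all members of $Z$ are IN and no D rule applies outside $Z$. Call it *$Z$-complete* if, in addition, no U rule applies outside $Z$. The next lemma shows that $L*X$ is a position and does not depend on the order of rule applications within a phase.

**Lemma 1.** *Let $L$ be a labelling and $Z\subseteq in(L)$.*

*(i) Exhausting the D rules outside $Z$ gives the greatest $Z$-admissible labelling below $L$.*

*(ii) If $L$ is $Z$-admissible, the U rules outside $Z$ preserve this property. Exhausting them gives the least $Z$-complete labelling above $L$.*

A *dialogue of width $w$* is a sequence of turns, each with at most $w$ arguments. Its *length* is its number of turns.

**Definition 1 (worst-case length).** For $0<c<1$, let $\ell_c(n)$ be the largest length of a shortest dialogue of width $cn$ from $S$ to $T$. The maximum is over all AAFs with $n$ arguments, all complete labellings $S$, and all preferred labellings $T$ reachable from $S$ with that width. We define $\ell^0_c(n)$ in the same way, with silence in place of $S$.

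**Definition 2 (reachability).** For a fixed rational $0<c<1$, the problem $\mathrm{Reach}_c$ takes an AAF, a complete labelling $S$ and a stable labelling $T$. It asks whether a dialogue of width $cn$ leads from $S$ to $T$. The problem $\mathrm{Reach}^0_c$ asks the same question from silence.

We use stable targets here because stability can be checked in polynomial time.

## 4 From Codes to AAF

This section presents the two constructions behind our lower bounds. Both store bits in pairs of mutually attacking arguments, which we call *partners*. We add isolated arguments whenever a prescribed size is needed. They are IN as soon as they are present, and we omit them when listing IN sets.

### 4.1 Encoding a Chain of Words

The first construction is used above one quarter. It needs words in which some positions, marked $*$, carry no bit.

**Lemma 2.** *For every even $r\ge2$ there are $N\ge1$ and words $u_0,\dots,u_{r^3-1}\in\{0,1,*\}^N$ such that, for all $i<j$,*
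$$|\{p: u_j(p)\ne * \text{ and } u_j(p)\ne u_i(p)\}|\ \ge\ \Big(\frac12+\frac1{8r^2}\Big)N .$$

Let $\tau=2(r^3-1)$ and $m\ge1$. For $0\le i\le\tau$, let $v_i$ consist of $m$ repetitions of $u_{\lceil i/2\rceil}$ followed by $m$ repetitions of $u_{\lfloor i/2\rfloor}$.

The *chain framework* has partners $x_{p,0},x_{p,1}$ for $1\le p\le 2mN$, and arguments $y_0,\dots,y_\tau,z$. Put $J_i=\{x_{p,v_i(p)}:v_i(p)\ne *\}$. Besides the attacks between partners:

- distinct $y_i$ attack each other;
- $y_i$ is attacked by every $x$-argument outside $J_i$;
- $y_i$ attacks both $x_{p,0}$ and $x_{p,1}$ whenever $v_i(p)=*$;
- every $y_i$ attacks $z$, and $z$ attacks every $x$-argument.

The set $J_i\cup\{y_i\}$ is the IN set of a stable labelling $T_i$. For fixed $r$ and large $n$, we take $m$ as large as possible and pad to $n$ arguments. Then $n=4mN+O(1)$.

### 4.2 Encoding a Computation

The second construction is used below one quarter. Its input is a Boolean circuit $f:\{0,1\}^k\to\{0,1\}^k$ of size $|f|$, an initial state $s_0$, and a state $s_*$ with $f(s_*)=s_*$. Let $\theta(s)$ be the least $j$ with $f^j(s)=s_*$, or $\infty$ if there is none. Deciding whether $\theta(s_0)<\infty$ is PSPACE-complete, since $f$ can be the step function of a polynomial-space machine with a unique accepting configuration.

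We use the following standard fact. *For every fixed $0<\eta<1/2$, one can construct in time polynomial in $k$ a circuit of size $O(k)$ computing a map $E:\{0,1\}^k\to\{0,1\}^N$, with $N=O(k)$, such that the images of distinct words differ in at least $(1/2-\eta)N$ positions.* Such a map is obtained from Spielman's codes [15] by the distance amplification of Alon et al. [2], followed by a Hadamard encoding of each constant-size symbol. By writing every codeword twice, we may assume that the distance is at least 2.

**Describing the computation: the formula.** Fix $\eta$ and an integer $K\ge3$. Take *registers* $Z_1,\dots,Z_K$ of $N$ Boolean variables each, and *selectors* $\sigma_1,\dots,\sigma_K$.

For each $i$, consider a circuit that takes a state $s$ and tests whether
$$Z_j\in\{E(s),E(f(s))\}\quad\text{for all }j\ne i .$$
Let $\psi_i$ be the usual CNF stating that this circuit accepts, with tautological clauses removed. The variables for $s$ and for the gates form a set $Y_i$ private to $\psi_i$. Define
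$$\varphi=(\sigma_1\vee\dots\vee\sigma_K)\ \wedge\ \bigwedge_{i=1}^K\ \bigwedge_{C\in\psi_i}(\neg\sigma_i\vee C).$$
This formula has $O(|f|+k)$ variables and clauses.

Each state $s$ gives a model $\alpha_s$ of $\varphi$. In it, all registers contain $E(s)$, the only true selector is $\sigma_1$, the variables of $Y_1$ take the values computed from $s$, and those of the other $Y_i$ are false.

**Verifying the formula: the arguments.** Let $m\ge2$ be even. Register variables have *weight* $m$, and all other variables have weight 2. The framework $F$ has the following arguments and attacks.

- Each literal $\lambda$ has *copies* $x_{\lambda,r}$, for $r$ from 1 to the weight of its variable. The copies $x_{\lambda,r}$ and $x_{\neg\lambda,r}$ are partners.
- Each literal $\lambda$ has an argument $t_\lambda$, attacked by all copies of $\neg\lambda$.
- Each clause $C$ of $\varphi$ is an argument, attacked by the $t_\lambda$ with $\lambda\in C$. These arguments are called *checks*. Every check attacks every copy.
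- An argument $g$ attacks itself, every check, and every copy of a literal that is false in $\alpha_{s_0}$. An unattacked argument $\top$ attacks $g$.

A failed check thus erases all stored bits, and enunciating $g$ restarts the computation.

**Dealing with absent arguments: the guards.** From silence, a speaker could postpone most of the copies and so make the stored bits cheap to change. To prevent this, the framework $F^+$ has additional checks, called *guards*. For each variable $v$ and each $r$ from 1 to half its weight, there is a guard attacked by $x_{v,2r}$ and $x_{\neg v,2r-1}$. Like every check, it is attacked by $g$ and attacks all copies.

In both frameworks, a model $\alpha$ of $\varphi$ gives a stable labelling $T_\alpha$. Its IN set consists of $\top$ and, for each true literal $\lambda$, of $t_\lambda$ and all copies of $\lambda$. The target is $T_*=T_{\alpha_{s_*}}$.

## 5 Formal properties

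We first describe what a single turn can do, and then analyse the two constructions. The main theorems follow. All proofs are in the appendix.

**Lemma 3.** *Let $L$ be a position and $X$ a turn.*

*(a) (Monotonicity) If $L'$ is a position with the same present arguments and $L\sqsubseteq L'$, then $L*X\sqsubseteq L'*X$.*

*(b) (Shortcut) Let $J$ be admissible among the present arguments, and let $D\subseteq J$. If $D\cup(J\cap in(L))$ attacks every attacker of $J$, then $J\subseteq in(L*D)$. This applies in particular to $D=J\setminus in(L)$.*

*(c) (Cost) Let $x,y$ be present after the turn and attack each other. Suppose that $x$ is IN in $L*X$ and that no other attacker of $y$ is. Then all attackers of $x$ are OUT in $M$. If, moreover, no attacker of $y$ other than $x$ is IN in $M$, then $x\in X\cup in(L)$.*

*Example 1 (continued).* The $a_i$ have the same attackers, so they are accepted all together or not at all. Each $a_i$ is the only attacker of $b_i$. By (c), a turn that makes them accepted must contain all of them. Width $n/2$ is therefore necessary here, however long the dialogue is.

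By (a) and (b), non-consecutive positions of a shortest dialogue to a preferred labelling are far apart. The next lemma bounds the number of such positions.

**Lemma 4 (cf. [14], Theorem 4).** *Let $0<\delta\le1/4$. If subsets $I_1,\dots,I_q$ of an $n$-element set satisfy $|I_j\setminus I_i|\ge(1/4+\delta)n$ for all $i<j$, then $q<4\delta^{-3/2}$.*

Conversely, the frameworks of Section 4 admit no short strategies.

**Proposition 1.** *Let $r\ge2$ be even and $0<\delta<1/(16r^2)$. For all sufficiently large $n$, the chain framework has a dialogue of width $(1/4+\delta)n$ from $T_0$ to $T_\tau$, and the shortest one has length $\tau$.*

**Proposition 2.** *Start from the grounded labelling of $F$, or from silence in $F^+$. Put $W=(K-2)(1/2-\eta)Nm$.*

*(i) If $\theta(s_0)<\infty$, then $T_*$ is reachable with width 1.*

*(ii) A dialogue that reaches $T_*$ with turns of fewer than $W$ arguments has length at least $\theta(s_0)$. In particular, none exists if $\theta(s_0)=\infty$.*

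We can now state the main result.

**Theorem 1 (Length).** *Fix $0<c<1$.*

*(i) If $c<1/4$, then $\ell_c(n)=2^{\Theta(n)}$. The lower bound holds even when $S$ is grounded and $T$ is a stable labelling reachable with width 1.*

*(ii) If $c=1/4$, then $\ell_c(n)<64n^{3/2}$.*

*(iii) If $c=1/4+\delta$ with $0<\delta<1/4$, then $\ell_c(n)<8\delta^{-3/2}$ for all $n$, and $\ell_c(n)\ge\delta^{-3/2}/512$ for all sufficiently large $n$.*

*(iv) If $c\ge1/2$, every preferred labelling is reachable from every complete labelling in at most one turn of width $cn$.*

The same two thresholds determine how hard it is to decide whether a strategy exists.

**Theorem 2 (Complexity).** *For fixed rational $0<c<1$, the problem $\mathrm{Reach}_c$ is PSPACE-complete if $c<1/4$ and NP-complete if $1/4\le c<1/2$. If $c\ge1/2$, all its instances are positive.*

*For $c<1/4$, it is PSPACE-hard even to distinguish stable labellings reachable from the grounded labelling with width 1 from those not reachable from it with width $cn$.*

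Thus width $n/2$ always suffices, yet it is PSPACE-hard to tell whether the least sufficient width is 1 or exceeds $0.249n$.

**Dialogues from silence.** When arguments are still absent, the speaker also chooses when to introduce them. The guards control this freedom. They cost one extra argument for every four copies, which lowers the constant in our lower bound from $1/4$ to $1/5$.

**Theorem 3 (From silence).** *Fix a rational $0<c<1$.*

*(i) If $c<1/5$, then $\ell^0_c(n)=2^{\Theta(n)}$ and $\mathrm{Reach}^0_c$ is PSPACE-complete.*

*(ii) If $1/4\le c<1/2$, then $\mathrm{Reach}^0_c$ is NP-complete. Moreover, $\ell^0_c(n)=O(n^{5/2})$ for $c=1/4$, and $\ell^0_c(n)=O(n)$ for $c>1/4$.*

*(iii) If $c\ge1/2$ and $n\ge2$, every preferred labelling is reachable from silence in at most four turns of width $cn$.*

## 6 Conclusion

Under the four-phase "last enunciated last updated" strategy, with all arguments present, the size of the turns has two thresholds. Half of the arguments per turn make every preferred labelling reachable. Any fixed fraction above one quarter makes every reachable preferred labelling reachable in a bounded number of turns, while any fixed fraction below one quarter can require exponentially many.

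Three questions remain. We do not know the behaviour of dialogues from silence for $1/5\le c<1/4$, nor the exact growth of $\ell_{1/4}(n)$. Finally, a shortcut may accept more arguments than intended. This is harmless for a preferred target, but arbitrary complete targets would need a different analysis.

## Appendix

**Proof of Lemma 1.** Both processes stop, since each changes a label at most once.

(i) Let $H$ be $Z$-admissible and below the current labelling, and let $x\notin Z$. If $x$ is IN in $H$, its attackers are OUT in $H$, hence currently OUT, so D1 does not apply to $x$. If $x$ is OUT in $H$, it has an attacker that is IN in $H$, hence currently IN, so D2 does not apply. Thus $H$ stays below the current labelling, and the final labelling is $Z$-admissible.

(ii) A U rule assigns a justified label and removes no IN or OUT label. It therefore preserves $Z$-admissibility, and the final labelling is $Z$-complete. Let $H$ be $Z$-complete and above the current labelling. If U1 applies to $x\notin Z$, then $x$ has an IN attacker in $H$, so it is OUT in $H$. If U2 applies, all attackers of $x$ are OUT in $H$, so it is IN in $H$. Thus $H$ stays above the current labelling. ∎

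**Proof of Lemma 2.** Divide the indices into $r$ consecutive layers of size $q=r^2$. Give layer $h\in\{1,\dots,r\}$ the erasure probability $\mu_h=(r-h)/(2r^2)<1/(2r)$.

Draw a random column as follows. Independently in each layer, choose uniformly a binary vector with $q/2$ ones. Then replace each entry by $*$, independently, with the probability of its layer. For $i<j$, we bound the probability that entry $j$ is a bit different from entry $i$.

If $i$ and $j$ lie in the same layer, with erasure probability $\mu$, it equals
$$(1-\mu)\Big(\mu+(1-\mu)\frac{q}{2(q-1)}\Big)=\frac{1-\mu^2}{2}+\frac{(1-\mu)^2}{2(q-1)}\ge\frac12-\frac1{8r^2}+\frac9{32r^2}.$$
If they lie in different layers, with probabilities $\mu>\mu'$ respectively, it equals
$$\frac{(1-\mu')(1+\mu)}2=\frac12+\frac{\mu-\mu'}2-\frac{\mu\mu'}2\ge\frac12+\frac1{4r^2}-\frac1{8r^2}.$$
Both values are at least $1/2+1/(8r^2)$. All probabilities are rational, so we can list the possible columns with multiplicities proportional to their probabilities. The rows of the resulting array are the required words. ∎

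**Proof of Lemma 3.** (a) Making the members of $X$ present and IN preserves $\sqsubseteq$. By Lemma 1, so does each phase.

(b) Let $B$ be the set of attackers of $J$, which is disjoint from $J$. Consider the labelling whose IN set is $D\cup(J\cap in(L))$ and whose OUT set consists of the attackers of $J\cap in(L)$. It is $D$-admissible by hypothesis, and it lies below the labelling at the start of Phase 1. By Lemma 1, it lies below $M$.

Every member of $B$ thus has an IN attacker in $M$. As $M$ is $D$-complete, all of $B$ is OUT in $M$, and hence all of $J$ is IN. The labelling with IN set $J$ and OUT set $B$ is admissible, so it survives Phase 3. Phase 4 removes no IN label.

(c) Suppose that $x$ becomes IN during Phase 4. Just before, $y$ is OUT and the labelling is admissible, so $y$ has an IN attacker other than $x$. That attacker stays IN, contrary to the hypothesis. Hence $x$ is IN at the end of Phase 3, and its attackers are then OUT. Since Phase 3 only creates UNDEC labels, the same holds in $M$. In particular, $y\notin X$.

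If $x\notin X\cup in(L)$, then $x$ became IN during Phase 2. The same reasoning, with $X$-admissibility, gives another attacker of $y$ that is IN in $M$. ∎

**Proof of Lemma 4.** Group the sets according to the interval $[1/2+h\delta,\,1/2+(h+1)\delta)$, $h\in\mathbb Z$, that contains their density $|I_i|/n$. For $i<j$ in the same group,
$$|I_i\triangle I_j|=2|I_j\setminus I_i|+|I_i|-|I_j|\ge(1/2+\delta)n .$$
Consider a group of $r\ge1$ sets with mean density $p$, and let $r_x$ of them contain the element $x$. By concavity,
$$\binom r2\Big(\frac12+\delta\Big)n\le\sum_x r_x(r-r_x)\le nr^2p(1-p).$$
Rearranging gives
$$r\le\frac{1/2+\delta}{\delta+2(p-1/2)^2}\le\frac1{\delta+2(p-1/2)^2}.$$
For each $h\ge0$, exactly two intervals lie at distance $h\delta$ from $1/2$. Comparing the sum with an integral,
$$q\le2\sum_{h\ge0}\frac1{\delta+2h^2\delta^2}\le\frac2\delta+\frac{\pi}{\sqrt2}\,\delta^{-3/2}<4\delta^{-3/2}.\qquad∎$$

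**Proof of Proposition 1.** Put $c=1/4+\delta$, and recall that $n=4mN+O(1)$. The words $v_i$ and $v_{i+1}$ agree on one of their two halves. By Lemma 3(b), a turn of at most $mN+1\le cn$ arguments leads from $T_i$ to $T_{i+1}$. So $\tau$ turns suffice.

If $j\ge i+2$, both halves of $v_j$ come from later words than the corresponding halves of $v_i$. For large $n$, Lemma 2 gives
$$|J_j\setminus J_i|\ge4mN\Big(\frac14+\frac1{16r^2}\Big)>cn. \tag{1}$$

Consider a position in which some $x$-argument is IN. Then $z$ is OUT, so exactly one $y_j$ is IN, and all $x$-arguments outside $J_j$ are OUT. For $x\in J_j$, the only possible IN attacker of its partner is $x$ itself, so $x$ is IN. The position is therefore $T_j$.

Give $T_i$ the index $i$, and every other position the index 0. In a position of index $i$, all IN $x$-arguments belong to $J_i$. Suppose that a turn $X$ leads from such a position to $T_j$, and let $x\in J_j$. Every other attacker of the partner of $x$ also attacks $x$. Both parts of Lemma 3(c) thus apply, and $x\in X\cup J_i$. By (1), a turn of width $cn$ increases the index by at most one. So $\tau$ turns are necessary. ∎

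**Proof of Proposition 2(i).** We proceed in three steps.

*Starting.* In the grounded labelling, $\top$ is IN, $g$ is OUT, and all other non-isolated arguments are UNDEC. Play $\{g\}$. Phase 2 makes the checks and the false copies OUT, and then the true copies IN. Hence $M$ agrees with $T_{\alpha_{s_0}}$ except that $g$ is IN. Phases 3 and 4 change only $g$, which becomes OUT. By Lemma 3(a) and maximality, $\{g\}$ produces $T_{\alpha_{s_0}}$ from every position with all arguments present. From silence, we first enunciate all arguments one at a time.

*Connecting the models.* The models $\alpha_s$ and $\alpha_{f(s)}$ are connected by single flips through models of $\varphi$. Indeed, while $\sigma_i$ is the only true selector, $Z_i$ and the $Y_j$ with $j\ne i$ can be rewritten freely. Moreover, whenever all registers contain $E(s)$ or $E(f(s))$, we can pass from $\sigma_i$ to another selector $\sigma_j$: rewrite $Y_j$ to satisfy $\psi_j$, set $\sigma_j$, and unset $\sigma_i$. Visit $\sigma_1,\dots,\sigma_K$ in this way, rewriting each register to $E(f(s))$. Then return to $\sigma_1$, with $Y_1$ as in $\alpha_{f(s)}$, and reset the other $Y_j$.

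*Simulating a flip.* Let the models $\alpha,\alpha'$ differ only on $v$, and let $\lambda$ be the literal of $v$ that is true in $\alpha'$. No clause is tautological, so each contains a true literal of another variable. Starting from $in(T_\alpha)\setminus\{t_{\neg\lambda}\}$, replace the copies of $\neg\lambda$ by their partners one at a time. Take the even indices first if $\lambda=v$, and the odd indices first otherwise.

With this order, every guard is attacked throughout. Every clause is also attacked throughout, so all the sets obtained are admissible. By Lemma 3(b), enunciating each new copy leads to a position that accepts the next set. The last position also accepts $t_\lambda$, by completeness, and so equals $T_{\alpha'}$.

Following the iterates of $f$ from $s_0$ to $s_*$ now gives a dialogue of width 1. ∎

**Proof of Proposition 2(ii).** Call a position *live* if all checks are present and OUT. Say that a literal $\lambda$ *holds* if $t_\lambda$ is IN.

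Since $g$ attacks itself, U2 never applies to it. It is thus not IN in any position, nor after Phase 3, nor during a turn that does not contain it. In a live position, every clause therefore contains a literal that holds, and the only possible IN attacker of a copy is its partner. If all checks are present and the position is not live, no copy is IN.

We prove three claims. In (B) and (C), a turn $X$ with $|X|<W$ leads from $L$ to a live position $L'$.

- **(A)** In a live position, no two complementary literals hold.
- **(B)** If $g\in X$, every literal that holds in $L'$ is true in $\alpha_{s_0}$.
- **(C)** If $g\notin X$, then $L$ is live. If moreover $\neg\lambda$ holds in $L$ and $\lambda$ holds in $L'$, then $X$ contains all copies of $\lambda$.

*The claims imply the statement.* In a live position some $\sigma_i$ holds. By (A), every clause of $\psi_i$ contains a literal that holds, so every total assignment extending the literals that hold satisfies $\psi_i$. Codewords are at distance at least 2, so every variable of $Z_j$, $j\neq i$, is determined by these literals. There is then a state $s$ such that each of these registers contains $E(s)$ or $E(f(s))$. Call any such pair $(i,s)$ a *reading* of the position.

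Let $(i',s')$ be a reading of $L'$. If $g\in X$, then (B) gives $s_0\in\{s',f(s')\}$, and so $\theta(s')\ge\theta(s_0)$.

If $g\notin X$, let $(i,s)$ be a reading of $L$. Were $\{s,f(s)\}$ and $\{s',f(s')\}$ disjoint, at least $K-2$ registers would each change in at least $(1/2-\eta)N$ variables. Then (C) would give $|X|\ge W$. So the two sets share a state $s''$, and
$$\theta(s')\ge\theta(s'')\ge\theta(s)-1 .$$

The initial position is not live. By induction, every reading $(i,s)$ of a live position reached after $j$ turns satisfies $\theta(s)\ge\theta(s_0)-j$. Since $(1,s_*)$ is a reading of $T_*$, the statement follows.

*The claims for $F$.* Here all arguments are present. If $\lambda$ holds in a live position, all copies of $\neg\lambda$ are OUT, so all copies of $\lambda$ are IN. This gives (A).

Let $x$ be a copy that is IN in $L'$. By Lemma 3(c), its attackers are OUT in $M$. If $g\in X$, then $g$ is IN in $M$ and so does not attack $x$. This gives (B).

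If $g\notin X$, neither $g$ nor any check is IN in $M$, and Lemma 3(c) gives $x\in X\cup in(L)$. Were $L$ not live, $X$ would contain the $(K-1)Nm\ge W$ accepted copies in the registers of a reading of $L'$. So $L$ is live. Finally, if $\neg\lambda$ holds in $L$, no copy of $\lambda$ is IN in $L$. This gives (C).

*The claims for $F^+$.* Here some arguments may be absent. In a live position, each guard is attacked by an IN copy. If $\lambda$ holds, no copy of $\neg\lambda$ is IN. For each guard of that variable, the attacking copy of $\lambda$ is therefore IN. This gives (A).

Next, some copy is IN at the end of Phase 3. Otherwise no guard is OUT at that point. In Phase 4, no guard could become OUT before a copy is IN, and no copy could become IN before the guards are OUT. So $L'$ would not be live.

It follows that all checks are OUT after Phase 3, and hence in $M$. Thus $X$ contains no check, and all checks were already present in $L$. Moreover, each guard is attacked by a copy that is IN after Phase 3, and hence in both $M$ and $L'$.

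If $g\in X$, these copies are not attacked by $g$, because their attackers are OUT in $M$. Every variable has a guard. So every literal true in $\alpha_{s_0}$ has an IN copy in $L'$, and its complement does not hold. This gives (B).

Now let $g\notin X$, and suppose that $L$ is not live. Then no copy is IN in $L$. We show that every guard is attacked by a copy in $X$. If no copy becomes IN during Phase 2, this follows because each guard is attacked by a copy that is IN in $M$. Otherwise, consider the moment just before the first copy becomes IN. All guards are then OUT, and their IN attackers can only be copies in $X$. No copy attacks two guards, so $|X|\ge KNm/2\ge W$, a contradiction. Hence $L$ is live.

Finally, suppose that $\neg\lambda$ holds in $L$ and $\lambda$ holds in $L'$. Take a guard of this variable, attacked by a copy $p$ of $\neg\lambda$ and a copy $p'$ of $\lambda$. Then $p$ is IN in $L$ and $p'$ is IN in $L'$. In $L'$, the copy $p$ is present and OUT, so its partner $\bar p$ is IN.

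Let $x\in\{p',\bar p\}$. If $x$ is absent in $L$, then $x\in X$. Otherwise $x$ is OUT in $L$, so its partner is present, and Lemma 3(c) again gives $x\in X$. As the guard varies, $p'$ and $\bar p$ range over all copies of $\lambda$. This gives (C). ∎

**Proof of Theorem 1.** (i) We choose the parameters for $F$ and $F^+$ together. Put $\rho=2$ for $F$ and $\rho=5/2$ for $F^+$, and assume $c<1/\rho$. Choose $\eta$ and $K$ such that
$$(1-2/K)(1/2-\eta)(1-\eta)/\rho>c .$$
The copies and guards of the register variables number $\rho KNm$. The other arguments number $O(|f|+k)$, independently of $m$. There is therefore a constant $C_0$ with the following property. For every $n\ge C_0(|f|+k)$, taking the largest possible even $m$ and padding to $n$ arguments gives $\rho KNm\ge(1-\eta)n$ and $cn\ge1$. Consequently,
$$W>cn\ge1. \tag{2}$$

Take the counter $f(s)=\min(s+1,2^k-1)$, with $s_0=0$ and $s_*=2^k-1$. It has a circuit of size $O(k)$, so for every large $n$ we may take $k=\Theta(n)$. By Proposition 2 and (2), $T_*$ is reachable with width 1, but needs at least $2^k-1$ turns with width $cn$. Conversely, a shortest dialogue never repeats a position, and there are at most $3^n$ positions.

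(ii) and (iii), upper bounds. Let $L_0,\dots,L_\ell=T$ be the positions of a shortest dialogue, and put $I_i=in(L_i)$. Suppose that $j\ge i+2$ and $|I_j\setminus I_i|\le cn$. By Lemma 3(b), the single turn $I_j\setminus I_i$ leads from $L_i$ to a position above $L_j$. By Lemma 3(a), the remaining turns then lead to a position above $T$. That position equals $T$, because $T$ is preferred. This contradicts minimality.

Hence $|I_j\setminus I_i|>cn$ whenever $j\ge i+2$. Lemma 4, applied to $I_0,I_2,I_4,\dots$, gives $\ell<8\delta^{-3/2}$ for $c=1/4+\delta$. For $c=1/4$, an integer greater than $n/4$ is at least $(n+1)/4$. We may thus take $\delta=1/(4n)$, which gives $\ell<64n^{3/2}$.

(iii), lower bound. If $\delta<1/64$, let $r$ be the largest even integer strictly below $\delta^{-1/2}/4$. Then $r\ge2$ and $r\ge(r+2)/2\ge\delta^{-1/2}/8$. For large $n$, Proposition 1 gives
$$\ell_c(n)\ge2(r^3-1)\ge r^3\ge\delta^{-3/2}/512 .$$
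If $\delta\ge1/64$, the claimed bound is at most 1. An undecided two-cycle, padded with isolated arguments, needs one turn.

(iv) Let $J=in(T)$. For each attacker of $J$, choose a member of $J$ that attacks it, and let $D$ be the set of chosen arguments. Then $|D|\le\min(|J|,n-|J|)\le n/2$. By Lemma 3(b) and maximality, $S*D=T$. ∎

**Proof of Theorem 2.** The result of a turn can be computed in polynomial time. Guessing the turns one after another shows membership in PSPACE, by Savitch's theorem. For $c<1/4$, the framework $F$ is built in polynomial time. Proposition 2 and (2) then give PSPACE-hardness, including the stated gap. Theorem 1 gives membership in NP for $1/4\le c<1/2$, and settles the case $c\ge1/2$.

It remains to prove NP-hardness for $c<1/2$. The reduction works both from the grounded labelling and from silence. Let $\chi$ be a CNF with $p$ variables and $q$ clauses. Since $c<1/2$, we can choose $n=O(p+q)$ such that $w=\lfloor cn\rfloor$ satisfies
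$$w\ge p+1\qquad\text{and}\qquad n\ge2(w+1)+2(p+1)+q .$$

Take the framework of Example 1 on $a_0,\dots,a_w,b_0,\dots,b_w$, and extend it as follows.

- Add partners $v,\neg v$ for each variable of $\chi$, and partners $e,\neg e$ for a new variable. Let $e$ attack $b_0$.
- Add an argument for each clause. It is attacked by its literals and by $\neg e$, and it attacks every $a_j$.

Pad to $n$ arguments. The stable target $T$ accepts all the $a_j$, the argument $\neg e$, and the positive literal of each variable of $\chi$.

Suppose that $\chi$ is satisfiable. If necessary, first enunciate all arguments one at a time. Then apply Lemma 3(b) three times.

1. Enunciate $e$ and the literals of a model. They become accepted.
2. Enunciate $a_1,\dots,a_w$. Since $e$ attacks $b_0$ and the model attacks every clause, all the $a_j$ become accepted.
3. Enunciate the at most $p+1$ missing members of $in(T)$. The result is $T$.

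Conversely, call a position *good* if all the $b_i$ and all clauses are present and some $a_j$ is IN. In a good position, all the $b_i$ and all clauses are OUT, so $a_1,\dots,a_w$ are IN. The target is good and the initial position is not. In a dialogue of width $cn$ that reaches $T$, let $X$ be the first turn that produces a good position $L'$, and let $L$ be the preceding position.

For $i\ge1$, the only attacker of $b_i$ is $a_i$. By Lemma 3(c), the arguments $b_0,\dots,b_w$ and all clauses are OUT in $M$. They are therefore outside $X$, and were present in $L$. As $L$ is not good, no $a_j$ is IN in $L$. The second part of Lemma 3(c) now gives $a_1,\dots,a_w\in X$. Hence $X=\{a_1,\dots,a_w\}$.

Literals are attacked only by literals, and none belongs to $X$, so their labels do not change during this turn. If $e$ were not IN, then $a_0$ would be the only IN attacker of $b_0$ in $L'$, and Lemma 3(c) would give $a_0\in X$. So $e$ is IN and $\neg e$ is not. Every clause is thus attacked by one of its own literals that is IN in $L'$. These literals are consistent, so $\chi$ is satisfiable. ∎

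**Proof of Theorem 3.** (i) Use $F^+$, for which $\rho=5/2$, in the proofs of Theorem 1(i) and of PSPACE-completeness. Inequality (2) holds for $c<1/5$, and Proposition 2 applies from silence.

(ii) In a shortest dialogue, at most $n$ turns introduce a new argument. After each of them, the set of present arguments is fixed until the next such turn. The shortcut argument of Theorem 1 applies within each of these stretches, because Lemma 3(a) also covers later turns that introduce arguments. The length is therefore at most $n(1+8\delta^{-3/2})$, where $\delta=c-1/4$ if $c>1/4$, and $\delta=1/(4n)$ if $c=1/4$. This gives the length bounds and membership in NP. NP-hardness was shown in the proof of Theorem 2.

(iii) For $n\ge2$, three turns of at most $\lfloor n/2\rfloor$ arguments make all arguments present. By Theorem 1(iv), one more turn reaches the target. ∎
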